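# Minimax Average Effects without a Choice of Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that guard against a misspecified distribution of unobservables usually require a divergence and a radius. We show that, up to an absolute constant, neither is needed. In any model that maps unobservables into a compact set of possible outcomes, one estimator of an average effect attains the finite-sample minimax risk, up to such a constant, in all $\phi$-divergence neighborhoods of size at least $(\log n)/n$ at once. The model may be incomplete, its dimension is unrestricted, and selection among outcomes may be arbitrarily dependent across units. The power of the logarithm cannot be lowered. In complete models no logarithm is needed, and the posterior average effect of Bonhomme and Weidner has this property. The conclusion can fail when the researcher also trusts a likelihood. For finite models we determine the worst-case loss in that case, up to constants.

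## 1 Introduction

Many quantities reported in applied work are averages over unobservables: the share of ineffective teachers, the share of markets that would support an entrant, the mean of a partly missing outcome. The data rarely identify such averages without a distributional assumption. A researcher who doubts her assumption can surround it with a neighborhood and minimize her worst-case risk. She must then say how distance is measured and how large it may be, and she seldom has grounds for either choice.

Bonhomme and Weidner (2022a, BW hereafter) find a way around this choice. Their posterior average effect (PAE) averages posterior means computed under the reference distribution. Its worst-case asymptotic bias is at most twice that of the best sample average, in every $\phi$-divergence neighborhood. This guarantee has three limits. It ignores sampling error, and the estimator that BW derive once sampling error is included depends on the neighborhood again. It requires the outcome to be a known function of the unobservables. Lastly, it does not allow the researcher to keep part of her distributional assumptions.

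In this paper we ask when a single estimator can be close to minimax in all neighborhoods, with sampling error included and with all estimators as competitors.

Our main result, Theorem 2, is that such an estimator exists whenever the model only specifies which outcomes each value of the unobservables can produce. This covers complete models, games with multiple equilibria, data coarsened by an unknown mechanism, and outcome equations that hold up to a tolerance. The risk is within an absolute constant of the minimax risk in every neighborhood of size at least $(\log n)/n$. No smoothness, dimension or tail condition is required beyond integrability. The theorem also gives the order of the minimax risk: it is the largest width of the identified set, plus the sampling error that would remain if the unobservables were observed.

Three further results complete the picture. In complete models, the PAE itself is minimax up to a constant as soon as the neighborhood has size $1/n$ (Theorem 1). In incomplete models, $\log n$ cannot be replaced by $(\log n)^c$ for any $c<1$ (Theorem 3). When a likelihood is trusted, the cost of not choosing a neighborhood is governed, in the worst case over reference distributions and effects, by one algebraic feature of that likelihood (Theorem 4). This cost is unbounded across randomized experiments with two arms.

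**Related literature and outline.** For one given convex parameter set, nearly minimax estimators of linear functionals go back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Those estimators depend on the set, and adapting to several sets generally costs an unbounded factor (Lepski, 1990, Cai and Low, 2005). We borrow the device of combining pairwise affine estimators by a maximum of minima from Juditsky and Nemirovski (2020), who build on Cai and Low. Their general bound deteriorates with the number of sets, and they compare it with the minimax risk over the union. We need a constant factor in each of infinitely many sets.

When the outcome distribution is known and the model is finite, one compatible latent distribution minimizes all divergences to the reference at once (Huber and Strassen, 1973, Fujishige, 1980; see Schoot Uiterkamp, 2022, for a converse). Plugging it in extends the factor two of BW to such incomplete models. The difficulty here is that only a sample is available, from an outcome space that may be far too large for its distribution to be learned.

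Our sampling framework is that of Epstein *et al.* (2016), in which Kaido and Zhang (2019) derive minimax tests. Bonhomme and Weidner (2022b) and Christensen and Connault (2023) work with a chosen neighborhood. Armstrong *et al.* (2025) and Andrews *et al.* (2026) study adaptation to the degree of misspecification in Gaussian limit experiments.

Section 2 gives an example. Section 3 contains the main results, Section 4 considers trusted likelihoods, and Section 5 concludes. Proofs are in the appendix.

## 2 Motivating example: a survey with undecided respondents

A respondent has opinion $U\in\{-1,0,1\}$ and must answer $Y\in\{-1,1\}$. She answers $Y=U$ if $U\neq0$. Nothing is known about how the undecided answer. The target is the mean of $U$. The reference distribution is symmetric and gives probability $\lambda\le1/2$ to $U=0$. The true distribution is within $\chi^2$ divergence $\epsilon\le1$ of it.

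The model-based estimator is zero, and its bias is at most $\sqrt\epsilon$. The mean answer $\overline Y$ has bias at most $\lambda+\sqrt{\epsilon\lambda}\le2\sqrt\lambda$.

To compute a PAE, one would postulate how the undecided answer. Like every sample average, the result has the form $c_0+c\overline Y$. Varying the answers of the undecided shows that its worst-case bias is at least $|c|\lambda$. Varying the shares of the two firm opinions shows that it is at least $|1-c|\sqrt\epsilon/2$. So if $|c|\ge1/2$, the estimator loses a factor $1/(2\lambda)$ at $\epsilon=\lambda^4$. Otherwise it loses a factor $1/(8\sqrt\lambda)$ at $\epsilon=1$.

Hence the guarantee of BW fails for every sample average once the model is incomplete. In this example the natural remedy is to report zero unless $|\overline Y|$ exceeds what the undecided can explain. In general, ambiguity arises at many overlapping scales, and different divergences weigh those scales differently.

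## 3 Framework and main results

### 3.1 Models and average effects

Unobservables $U$ and outcomes $Y$ take values in Polish spaces. The model is
$$Y_i\in G(U_i),\qquad i=1,\dots,n,\tag{1}$$
where $G(u)$ is nonempty and compact, and $G$ is Borel measurable for the Hausdorff metric. The model is *complete* if every $G(u)$ is a singleton. Covariates can be included as components of both $U$ and $Y$.

The researcher has a reference distribution $\mu$ for $U$, with expectation $\mathbb E_*$. The $U_i$ are i.i.d. with an unknown density $f$ relative to $\mu$, so $f=1$ is correct specification. Apart from (1), the law of $(Y_1,\dots,Y_n)$ given $(U_1,\dots,U_n)$ is unrestricted. We call this law the *selection*.

The target is $\overline\delta(f)=\mathbb E_f[\delta(U)]$, for a known $\mu$-integrable function $\delta$. We write $\mathbb E_n$ for sample averages. In a complete model the PAE is
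$$\widehat\delta^{\rm P}=\mathbb E_n[\gamma^{\rm P}(Y)],\qquad\gamma^{\rm P}(y)=\mathbb E_*[\delta(U)\mid Y=y].$$

### 3.2 Neighborhoods and minimax risk

A *neighborhood* is a set of densities
$$\Gamma=\{f:\ \mathbb E_*[\phi(f)]\le\epsilon\},$$
where $\epsilon\geq 0$ and $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\phi(1)=0$. We only consider neighborhoods on which $\delta$ is integrable under every $f$.

We say that $\Gamma$ has *size at least* $a$ if $\int_0^1\phi(1+h)\le\epsilon$ for every function $h$ on $(0,1)$ such that
$$\textstyle\int h=0,\qquad|h|\le1/2,\qquad\int h^2\le a.$$
This holds for $\epsilon\ge a$ whenever $\phi(r)\le(r-1)^2$ on $[1/2,3/2]$. Examples are the $\chi^2$, squared Hellinger, Kullback–Leibler and reverse Kullback–Leibler divergences. For $\phi(r)=|r-1|$, it holds for $\epsilon\ge\sqrt a$.

The worst-case risk of an estimator $T=T(Y_1,\dots,Y_n)$ and the minimax risk are
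$$R_n(T,\Gamma)=\sup\,\mathbb E\big|T-\overline\delta(f)\big|,\qquad R_n(\Gamma)=\inf_TR_n(T,\Gamma).$$
The supremum is over $f\in\Gamma$ and all selections. The infimum is over all estimators, including those tailored to $\Gamma$.

Two densities are *observationally equivalent* if they can generate the same distribution of a single $Y$. Define
$$W(\Gamma)=\sup\big\{\overline\delta(f)-\overline\delta(f'):\ f,f'\in\Gamma\text{ observationally equivalent}\big\},$$
$$S_n(\Gamma)=\sup_{f\in\Gamma}\,\mathbb E_f\big|\mathbb E_n[\delta(U)]-\overline\delta(f)\big|.$$
The first quantity is the largest width of the identified set. The second is the risk of the infeasible sample average.

**Lemma 1.** *If $\Gamma$ has size at least $1/n$, then $W(\Gamma)\le2R_n(\Gamma)$ and $S_n(\Gamma)\le25R_n(\Gamma)$.*

### 3.3 Result in complete models

**Theorem 1.** *In a complete model, for every $n$ and every neighborhood of size at least $1/n$,*
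$$R_n(\widehat\delta^{\rm P},\Gamma)\le17W(\Gamma)+S_n(\Gamma)\le59R_n(\Gamma).$$

Some condition on size is needed, since the minimax risk is zero when $\Gamma=\{1\}$. The condition says that the neighborhood includes the perturbations that are too small to be detected with $n$ observations.

### 3.4 Results in general models

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $(G,\mu,\delta)$ and every $n\ge3$, there is an estimator $\widehat\delta$ such that, for every neighborhood $\Gamma$ of size at least $(\log n)/n$, every $f\in\Gamma$ and every selection,*
$$\mathbb E\big|\widehat\delta-\mathbb E_n[\delta(U)]\big|\le C\,W(\Gamma).$$
*Consequently, for all these neighborhoods at once,*
$$R_n(\widehat\delta,\Gamma)\le C\,W(\Gamma)+S_n(\Gamma)\le(2C+25)\,R_n(\Gamma).$$

Together with Lemma 1, this shows that $R_n(\Gamma)$ is of exact order $W(\Gamma)+S_n(\Gamma)$. The dimension of the outcome and the dependence in the selection add nothing more.

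The gap between the size conditions of the two theorems is real.

**Theorem 3.** *For every $c<1$ there is a sequence of finite models $(G_n,\mu_n,\delta_n)$, with at most two outcomes in each $G_n(u)$, such that*
$$\inf_T\ \sup_\Gamma\ \frac{R_n(T,\Gamma)}{R_n(\Gamma)}\to\infty,$$
*where the supremum is over neighborhoods of size at least $(\log n)^c/n$.*

### 3.5 Discussion

**Form of the estimator.** We summarize the moderate values of $|f-1|$ by one of $O(n^2)$ step functions, which we call profiles. Each profile has a sample average suited to it. The key step (Lemma S4) merges two such averages into one whose errors are no larger than those of either, quantile by quantile and up to constants. Its sensitivity to selection is at most the sum of theirs. The same step, applied to all sample averages at once, handles the large values of $f$. The estimator, given in (S5), is a maximum of minima of merged averages. The constant $C$ produced by the proof is large, and we do not study computation.

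**Mean squared error.** The results carry over to the criterion that BW consider.

**Corollary 1.** *Let $n\ge15$, and take five disjoint blocks of $n'=\lfloor n/5\rfloor$ observations. Compute the estimator of Theorem 1 or 2 on each block, and take the median. In every neighborhood that satisfies the size condition of that theorem at $n'$, the worst-case mean squared error is within an absolute constant of the minimax mean squared error with $n$ observations.*

**Parameters.** We take $G$, $\mu$ and $\delta$ as given and impose no moment conditions, as BW do in their analysis of mean squared error. If the reference is fitted on an independent sample, the theorems apply conditionally, with neighborhoods centered at the fit. We make no optimality claim for unions of neighborhoods over unknown parameter values.

## 4 Complements: trusted likelihoods

So far the researcher has trusted no probability statement. Suppose now that she knows the probabilities $\Pi(y\mid u)$ of $Y$ given $U$, for example because a treatment was randomized. We take both spaces to be finite and ignore sampling error. An estimator is then a function $T$ of the distribution $P_f$ of $Y$, and its worst-case specification error is
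$$b(T,\Gamma)=\sup_{f\in\Gamma}|T(P_f)-\overline\delta(f)|.$$
Let $\Lambda(\Pi)$ be the infimum of the numbers $\Lambda$ with the following property: for every $\mu$ with full support and every $\delta$, some $T$ satisfies $b(T,\Gamma)\le\Lambda\inf_{T'}b(T',\Gamma)$ for all neighborhoods.

View $\Pi$ as a matrix with columns indexed by $u$. Assume that its kernel is nontrivial, since otherwise $f$ is identified. A *circuit* is a nonzero kernel vector whose support is minimal under inclusion. Define
$$\kappa(\Pi)=\max_{x\text{ circuit}}\ \frac{\sum_u|x(u)|}{\min_{u:\,x(u)\ne0}|x(u)|}.$$
This is an $\ell^1$ version of the circuit imbalance used in linear programming (Ekbatani *et al.*, 2022).

**Theorem 4.** *We have $\kappa(\Pi)/2\le\Lambda(\Pi)\le32\,\kappa(\Pi)$. The lower bound holds even if only total variation and $\chi^2$ neighborhoods are considered.*

When $Y$ is a function of $U$, each circuit moves mass between two points with the same outcome. So $\kappa=2$, whatever the size of the model.

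In a randomized experiment with two potential outcomes that take $m\geq 2$ values each, the kernel consists of the $m\times m$ tables with zero margins. Its circuits are the cycles of the complete bipartite graph, with alternating signs. So $\kappa=2m$.

When $Y$ is binomial with $J$ trials, and the success probability lies on an equally spaced grid of at least $J+2$ points, the difference of order $J+1$ is a circuit. So $\kappa\ge2^{J+1}$.

In the last two examples, there are references and effects for which the choice of divergence matters greatly, whichever estimator is used.

## 5 Conclusion

A researcher who trusts only which outcomes each value of the unobservables can produce need not choose a divergence or a radius to estimate an average effect. One estimator is minimax up to a constant in all but the smallest neighborhoods, and in complete models the PAE is such an estimator. This is no longer true in general once a likelihood is trusted. The best constants, and a practical version of the estimator for incomplete models, remain open.

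# APPENDIX

## S1 Proofs of Lemma 1, Theorems 1 and 2, and Corollary 1

We write $W=W(\Gamma)$. The upper bounds are trivial if $W=\infty$, so we take $W$ finite when proving them. The intermediate Lemmas S1–S4 are proved in Section S2.

### S1.1 Proofs of Lemma 1 and Theorem 1

**Lemma S1.** *Let $\Gamma$ have size at least $1/n$, let $f\in\Gamma$, and let $Z(U)$ be integrable under $\mu$ and under $f$. There are $f_+,f_-\in\Gamma$ whose $n$-fold products are within total variation distance $8^{-1/2}$, and such that*
$$\mathbb E_f|\mathbb E_nZ-\mathbb E_fZ|\le8\,(\mathbb E_{f_+}Z-\mathbb E_{f_-}Z).$$

**Proof of Lemma 1.** If two laws of the data are within total variation distance $v$ and their targets differ by $\Delta$, every estimator has risk at least $\Delta(1-v)/2$ under one of them. Observationally equivalent densities give $v=0$, and the first bound follows. For the second, fix a measurable map $u\mapsto y(u)\in G(u)$ as the selection and apply Lemma S1 to $Z=\delta$. This gives $R_n(\Gamma)\ge(1-8^{-1/2})S_n(\Gamma)/16\ge S_n(\Gamma)/25$. ∎

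**Proof of Theorem 1.** Let $Z=\gamma^{\rm P}(Y)-\delta(U)$, which is a function of $U$. As BW observe, for $f\in\Gamma$ the density $f^{\rm P}=\mathbb E_*[f\mid Y]$ is in $\Gamma$ by Jensen's inequality, and it is observationally equivalent to $f$. Moreover $\mathbb E_f|\gamma^{\rm P}|\le\mathbb E_{f^{\rm P}}|\delta|<\infty$ and $\mathbb E_f\gamma^{\rm P}=\overline\delta(f^{\rm P})$. Hence $|\mathbb E_fZ|\le W$ for every $f\in\Gamma$.

Lemma S1 now gives $\mathbb E_f|\mathbb E_nZ|\le W+16W$. Since $\widehat\delta^{\rm P}=\mathbb E_n\delta+\mathbb E_nZ$, the first inequality follows. The second follows from Lemma 1. ∎

### S1.2 Proof of Theorem 2

For a function $A$ of $U\sim\mu$, or a function on $(0,1)$, let $A^\downarrow(s)=\inf\{t:\Pr(A>t)\le s\}$ be its nonincreasing rearrangement. For nonnegative $A$ we set $A^\downarrow(1)=0$. Write
$$[k,e]=\int_0^1|k|^\downarrow(s)\,|e|^\downarrow(s)\,ds.$$
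By the Hardy–Littlewood inequality, $[k,e]$ is the largest value of $\mathbb E|ke|$ over all couplings of $k$ and $e$. It is therefore monotone and subadditive in each argument. For nonnegative $e,e'$ and $c\ge1$, a change of variables gives
$$e'^\downarrow(s)\le e^\downarrow(s/c)\ \text{ for all }s\quad\Longrightarrow\quad[k,e']\le c\,[k,e].\tag{S1}$$

For a Borel function $\gamma$ of $y$, let $\gamma^+(u)$ and $\gamma^-(u)$ be its supremum and infimum over $G(u)$. These are universally measurable, because $G$ has a Borel graph. Define the error envelope and the sensitivity to selection:
$$e_\gamma(u)=\sup_{y\in G(u)}|\gamma(y)-\delta(u)|,\qquad p(\gamma)=\mathbb E_*[\gamma^+-\gamma^-].$$
For $M\ge1$, let $\mathcal H_M$ be the set of functions $h$ on $(0,1)$ with $\int h=0$, $-1\le h\le M$ and $\int\phi(1+h)\le\epsilon$. Let
$$D_M(A)=\sup\{\mathbb E_fA-\mathbb E_*A:\ f\in\Gamma,\ f\le1+M\}.$$

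**Lemma S2.** *For $h\in\mathcal H_M$ and $\mu$-integrable $A$, we have $\int h^\downarrow A^\downarrow\le D_M(A)$. If $A$ has median zero, then $[h,A]\le4\{D_M(A)+D_M(-A)\}$.*

**Lemma S3.** *For every $M\ge1$ and $W'>W$, there is a bounded continuous $\gamma$ such that $p(\gamma)\le W'$ and $[h,e_\gamma]\le6W'$ for all $h\in\mathcal H_M$.*

**Lemma S4.** *(i) For any bounded Borel $\gamma,\gamma'$ there is a Borel $\overline\gamma$ such that $p(\overline\gamma)\le p(\gamma)+p(\gamma')$ and*
$$e_{\overline\gamma}^\downarrow(s)\le2\min\{e_\gamma^\downarrow(s/4),\,e_{\gamma'}^\downarrow(s/4)\}\quad\text{for all }s.$$
*(ii) For every $\eta>0$ there is a Borel $\gamma_0$ such that $e_{\gamma_0}^\downarrow(s)\le2e_\gamma^\downarrow(s/4)+\eta$ for all $s$ and all bounded Borel $\gamma$.*

**Step 1: profiles.** Let $a=2^{-K}$ be the largest power of two that does not exceed $(\log n)/n$. A *profile* is a nonincreasing function $w:(0,1)\to\{1,2^{-1},\dots,2^{-K}\}$ that equals one on $(0,a]$ and is constant on each $(2^{-j-1},2^{-j}]$. There are $\binom{2K}{K}\le4n^2$ profiles. A similar rounding is used for symmetric norms by Chakrabarty and Swamy (2019).

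Let $m_w\geq a$ be the length of $\{w=1\}$, and define
$$N_w(e)=[w,e]+\sup\Big\{[k,e]:\ |k|\le1,\ \textstyle\int k^2\le a\Big\},\qquad r_w=\inf_\gamma\,\{p(\gamma)+N_w(e_\gamma)\},$$
where the infimum is over bounded Borel functions. Let $\eta=\min_wr_w$.

Suppose $\eta=0$. Since $N_w(e)\ge a\,\mathbb E_*e$, there are $\gamma_j$ with $\sum_j\mathbb E_*e_{\gamma_j}<\infty$. Then $\limsup_j\gamma_j(Y)=\delta(U)$ almost surely, so $\mathbb E_n\delta$ is observed and serves as the estimator. From now on $\eta>0$.

**Step 2: the estimator.** For each profile choose $\gamma_w$ with $p(\gamma_w)+N_w(e_{\gamma_w})\le2r_w$. Take $\gamma_0$ from Lemma S4(ii), and write $g=e_{\gamma_0}$. By (S1),
$$[k,g]\le8[k,e_\gamma]+\eta\textstyle\int|k|\quad\text{for all }k\text{ and all bounded }\gamma.\tag{S2}$$
In particular, $N_w(g)\le10r_w$ for every $w$.

For each unordered pair of profiles $v,w$, possibly equal, apply Lemma S4(i) to $\gamma_v$ and $\gamma_w$ to obtain $\overline\gamma_{vw}$. Let $d_{vw}=g+e_{\overline\gamma_{vw}}$. By (S1),
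$$N_v(d_{vw})\le26r_v,\qquad N_w(d_{vw})\le26r_w.\tag{S3}$$
Let $m=\max(m_v,m_w)$ and $t_{vw}=d_{vw}^\downarrow(m)$. Writing $\operatorname{clip}(x,t)$ for the projection of $x$ onto $[-t,t]$, set
$$\gamma_{vw}=\gamma_0+\operatorname{clip}(\overline\gamma_{vw}-\gamma_0,\,t_{vw}).$$

On $G(u)$ we have $|\overline\gamma_{vw}-\gamma_0|\le d_{vw}(u)$. Hence $e_{\gamma_{vw}}\le g+\min(d_{vw},t_{vw})$, and $\gamma_{vw}=\overline\gamma_{vw}$ on $G(u)$ whenever $d_{vw}(u)\le t_{vw}$. The remaining values of $u$ have probability at most $m$, and there $\gamma_{vw}^+-\gamma_{vw}^-\le4d_{vw}$. Therefore
$$p(\gamma_{vw})\le2r_v+2r_w+4\int_0^md_{vw}^\downarrow\le106\,(r_v+r_w).\tag{S4}$$

The estimator is
$$\widehat\delta=\max_v\min_w\,\{T_{vw}+106r_w\},\qquad T_{vw}=\mathbb E_n[\gamma_{vw}(Y)]-\mathbb E_*[\gamma_{vw}^+-\delta].\tag{S5}$$
No neighborhood enters its definition.

**Step 3: a bound that holds for every selection.** For a profile $w$, let
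$$\Delta_w=\max_{v,\pm}\big|(\mathbb E_n-\mathbb E_*)(\gamma_{vw}^\pm-\delta)\big|.$$
This depends only on $U_1,\dots,U_n$. Since $\gamma_{vw}^-(U_i)\le\gamma_{vw}(Y_i)\le\gamma_{vw}^+(U_i)$, inequality (S4) gives, for all $v$,
$$-\Delta_w-106(r_v+r_w)\le T_{vw}-\mathbb E_n\delta\le\Delta_w.$$
Also $T_{vw}=T_{wv}$, so
$$\min_v\{T_{vw}+106r_v\}\le\widehat\delta\le\max_vT_{vw}+106r_w.$$
It follows that
$$|\widehat\delta-\mathbb E_n\delta|\le\Delta_w+106r_w\quad\text{for every profile }w.\tag{S6}$$

**Step 4: the profile of the true density.** Let $\Gamma$ have size at least $(\log n)/n$, and let $f\in\Gamma$. Put $h=f-1$, $\tau=\mathbb E_*(h-1)_+$, and
$$w_0(s)=\max\big\{|h|^\downarrow(s)\wedge1,\ \mathbf 1\{s\le\tau\},\ \mathbf 1\{s\le a\},\ a\big\}.$$
On $(2^{-j-1},2^{-j}]$, let $w$ equal $w_0(2^{-j-1})$ rounded up to a power of two. Then $w$ is a profile, $w_0(s)\le w(s)\le2w_0(s/2)$, and $m_w\ge\tau$. We claim that
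$$r_w\le157W,\qquad[h,g]\le48W+2r_w.\tag{S7}$$

For $\ell\ge1$, let $h_\ell$ be $h$ with its values on $\{h>\ell\}$ replaced by their $\mu$-average. Then $|h_\ell|\ge|h|\wedge\ell$. By Jensen's inequality, $h_\ell^\downarrow\in\mathcal H_M$ for some $M$. Lemma S3 and (S2) give $[\,|h|\wedge\ell,g]\le48W+2\eta$. Letting $\ell\to\infty$ proves the second claim.

For the first claim, choose $M$ with $h_1^\downarrow\in\mathcal H_M$. Take $\gamma$ from Lemma S3 and write $e=e_\gamma$. We bound the contribution of each part of $w_0$.

- We have $[\,|h|\wedge1,e]\le[h_1,e]\le6W'$.
- If $\tau>0$, then $h_1$ equals a constant $c>1$ on a set of probability $s_1$, with $cs_1\ge\tau$. So $\int_0^\tau e^\downarrow\le c\int_0^{s_1}e^\downarrow\le[h_1,e]\le6W'$.
- If $|k|\le1$ and $\int k^2\le a$, then attaching a symmetric random sign to $|k|/2$ gives the distribution of an element of $\mathcal H_M$, by the size condition. So $[k,e]\le12W'$. This applies in particular to $k=\mathbf 1\{s\le a\}$ and to $k=a$.

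Thus $[w_0,e]\le36W'$, and (S1) gives $[w,e]\le144W'$. Hence $p(\gamma)+N_w(e)\le157W'$. Letting $W'$ decrease to $W$ proves (S7).

**Step 5: the expectation of $\Delta_w$.** Keep this $w$, and let $\overline g=(g-g^\downarrow(m_w))_+$. Fix $v$ and a sign, and put
$$Z=\gamma_{vw}^\pm-\delta,\qquad d=d_{vw},\qquad t=d^\downarrow(m_w),\qquad d'=\min(d,t).$$
Since $t\ge t_{vw}$ and $d\ge g$, we have $|Z|\le\overline g+2d'$. So $Z=Z_1+Z_2$, where $Z_1=\operatorname{clip}(Z,2d')$ and $|Z_2|\le\overline g$.

The bound on $Z_2$ does not depend on $v$ or on the sign. Using $\mathbb E_*\overline g\le N_w(g)$ and (S7),
$$\mathbb E_f\max_{v,\pm}|(\mathbb E_n-\mathbb E_*)Z_2|\le\mathbb E_f\overline g+\mathbb E_*\overline g\le2N_w(g)+[h,g]\le22r_w+48W.$$

Next, $|h|\le(|h|\wedge1)+(h-1)_+$ and $\tau t\le m_wt\le[w,d]$. By (S3),
$$|(\mathbb E_f-\mathbb E_*)Z_1|\le2\,\mathbb E_*[|h|d']\le2[w,d]+2\tau t\le104r_w.$$

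It remains to bound $(\mathbb E_n-\mathbb E_f)Z_1$. Let $\sigma^2=\mathbb E_*d'^2$, so that $\sigma^2\ge m_wt^2\ge\max(a,\tau)t^2$. If $\sigma>0$, the function $k=\sqrt a\,d'/\sigma$ is admissible in the definition of $N_w$. Hence $\sqrt a\,\sigma\le N_w(d)\le26r_w$. Since $f\le2+(h-1)_+$, we obtain
$$|Z_1|\le2t\le52r_w/a,\qquad\mathbb E_fZ_1^2\le4(2\sigma^2+\tau t^2)\le12(26r_w)^2/a.$$

We use Bernstein's maximal inequality (Boucheron *et al.*, 2013, Corollary 2.6 and Theorem 2.10). For $J$ functions bounded in absolute value by $B$, with second moments at most $V$, the expected largest absolute deviation of their sample means from their expectations is at most
$$\sqrt{2V\log(2J)/n}+B\log(2J)/n.$$
Here $J\le8n^2$, so $\log(2J)/n\le5(\log n)/n\le10a$. The bound is therefore an absolute multiple of $r_w$.

Adding the three terms and using (S7), $\mathbb E_f\Delta_w$ is at most an absolute multiple of $W$. With (S6), this proves the first statement of the theorem. The second follows from Lemma 1. ∎

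### S1.3 Proof of Corollary 1

A centered sum of $n'$ independent terms is a conditional expectation of the centered sum of $n$ terms. So $S_{n'}\le(n/n')S_n\le9S_n$.

By the preceding proofs and Lemma 1, the error in each block is bounded by a function of that block's unobservables, with expectation at most $C'R_n(\Gamma)$ for an absolute $C'$. These five bounds are independent. The error of the median exceeds $t$ only if three of them do, which has probability at most $10(C'R_n(\Gamma)/t)^3$. Integrating, the mean squared error is at most an absolute multiple of $R_n(\Gamma)^2$. By Jensen's inequality, $R_n(\Gamma)^2$ is at most the minimax mean squared error. ∎

## S2 Proofs of technical lemmas

**Proof of Lemma S1.** Center $Z$ so that $\mathbb E_fZ=0$. If $\Pr_f(Z\ne0)>1/n$, choose $t>0$ such that $k_0=\operatorname{clip}(Z/t,1)$ has $\mathbb E_fk_0^2=1/n$. Otherwise take $t=0$ and $k_0=\operatorname{sign}Z$. Splitting $Z$ into $tk_0$ and a remainder of absolute value $(|Z|-t)_+$ gives
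$$\mathbb E_f|\mathbb E_nZ|\le t/n+2\,\mathbb E_f(|Z|-t)_+\le2\,\mathbb E_f[k_0Z].$$
Let $k=k_0-\mathbb E_fk_0$. Then $|k|\le2$, $\mathbb E_fk=0$, $\mathbb E_fk^2\le1/n$, and $\mathbb E_f[kZ]=\mathbb E_f[k_0Z]$.

Let $h=f-1$, and let $c=\mathbb E_*[kh_+]/\mathbb E_*h_+$, with $c=0$ if $h=0$. Write $fk=k_1+k_2$, where
$$k_1=(f\wedge1)k+ch_-,\qquad k_2=kh_+-ch_-.$$
Both have mean zero under $\mu$, and $|k_2|\le2|h|$. Since $(f\wedge1)+h_-=1$, we have $|k_1|\le2$. Convexity and the Cauchy–Schwarz inequality give
$$\mathbb E_*k_1^2\le\mathbb E_*[(f\wedge1)k^2]+c^2\,\mathbb E_*h_-\le\mathbb E_fk^2\le1/n.$$
So $1\pm k_1/4\in\Gamma$ by the size condition. The densities $1+h/2\pm k_2/4$ lie pointwise between $1$ and $f$, so they are in $\Gamma$ too. Averaging, $f_\pm=1+h/4\pm fk/8\in\Gamma$.

Now $\mathbb E_{f_+}Z-\mathbb E_{f_-}Z=\mathbb E_f[kZ]/4$, which gives the stated inequality. Since $f_++f_-\ge f/2$,
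$$\mathbb E_*\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathbb E_*\frac{(f_+-f_-)^2}{f_++f_-}\le\frac1{8n}.$$
The total variation distance between the products is at most the square root of $n$ times this quantity. ∎

**Proof of Lemma S2.** On an extended probability space, take $V$ uniform on $(0,1)$ with $A(U)=A^\downarrow(V)$. By Jensen's inequality, $f=\mathbb E[1+h^\downarrow(V)\mid U]$ is in $\Gamma$. It is at most $1+M$, and $\mathbb E_fA-\mathbb E_*A=\int h^\downarrow A^\downarrow$. This proves the first claim.

For $s<1/2$, let $\sigma_A(s)=A^\downarrow(s)-A^\downarrow(1-s)$. The first claim, applied to $A$ and $-A$, gives
$$D_M(A)+D_M(-A)\ge\int_0^{1/2}\sigma_h\sigma_A.$$
If $A$ has median zero, then $|A|^\downarrow(2s)\le\sigma_A(s)$. Likewise $|h_0|^\downarrow(2s)\le\sigma_h(s)$, where $h_0$ is $h$ minus a median of $h$. So $[h_0,A]\le2\int_0^{1/2}\sigma_h\sigma_A$. Finally, $h=h_0-\int h_0$ implies
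$$[h,A]\le[h_0,A]+\textstyle\int|h_0|\cdot\mathbb E_*|A|\le2[h_0,A].\qquad∎$$

**Proof of Lemma S3.** Let $\mathcal Q$ be the convex set of laws of $(U,Y)$ under which $Y\in G(U)$ and $U$ has a density $f\in\Gamma$ with $f\le1+M$. We first check that $\mathcal Q$ is weakly compact.

By Lusin's theorem, for each $\zeta>0$ the map $G$ is continuous on a compact set of $\mu$-probability at least $1-\zeta$. Its graph over this set is compact, and has probability at least $1-(1+M)\zeta$ under every $Q\in\mathcal Q$. So $\mathcal Q$ is tight, and its weak limits satisfy $Y\in G(U)$. The admissible densities form a bounded convex subset of $L^2(\mu)$, which is closed by Fatou's lemma and hence weakly compact. Thus $\mathcal Q$ is weakly compact. Since these densities are uniformly bounded and $\delta$ is integrable, $Q\mapsto\mathbb E_Q\delta$ is continuous on $\mathcal Q$.

We use the minimax theorem of Fan (1953): the maximum over a compact convex set and the infimum over a convex set can be exchanged for a function that is affine in each argument and continuous in the first. With $\gamma$ ranging over bounded continuous functions,
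$$\inf_\gamma\max_{Q,Q'\in\mathcal Q}\big\{\mathbb E_Q[\gamma(Y)-\delta(U)]+\mathbb E_{Q'}[\delta(U)-\gamma(Y)]\big\}\le W.$$
Indeed, for fixed $Q,Q'$ the infimum is $-\infty$ unless they give $Y$ the same law.

Choose $\gamma$ for which the maximum is at most $W'$. Put $A=\gamma^+-\delta$, $B=\delta-\gamma^-$, $o=A+B\ge0$ and $p=p(\gamma)$. Adding a constant to $\gamma$, we may assume that $A$ has median zero. Measurable selections attain $\gamma^+$ and $\gamma^-$, so
$$p+D_M(A)+D_M(B)\le W'.$$
The functional $D_M$ is nonnegative and subadditive. Hence $p\le W'$ and $D_M(o)\le W'-p$. Also $D_M(-o)\le p$, so $D_M(-A)\le D_M(B)+p$.

For $h\in\mathcal H_M$, Lemma S2 now gives $[h,A]\le4W'$. Since $|h|\le h+2$, it also gives $[h,o]\le D_M(o)+2p\le2W'$. The result follows from $e_\gamma=\max(A,B)\le|A|+o$. ∎

**Proof of Lemma S4.** In part (i), let $t_j$ be the smaller of $e_\gamma^\downarrow(2^{-j})$ and $e_{\gamma'}^\downarrow(2^{-j})$. In part (ii), let $t_j=\inf_\gamma e_\gamma^\downarrow(2^{-j})+\eta/2$. In both cases $0\le t_1\le t_2\le\cdots$ are finite, and we can pick $\gamma_j$ in the relevant family with $\mu(e_{\gamma_j}>t_j)\le2^{-j}$.

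Let $j(u)$ be the least $j$ such that $e_{\gamma_l}(u)\le t_l$ for all $l\ge j$. Then $\mu(j(U)>j)\le2^{1-j}$, so $j(U)$ is almost surely finite. In the spirit of Lepski (1990), define
$$\overline\gamma(y)=\inf_{j\ge1}\ \sup_{l\ge j}\ \{\gamma_l(y)-t_l+2t_j\},$$
and replace infinite values by zero.

Let $y\in G(u)$, with $j_0=j(u)$ finite. The supremum for $j=j_0$ is at most $\delta(u)+2t_{j_0}$. For $j\ge j_0$, the term $l=j$ is at least $\delta(u)$. For $j<j_0$, the term $l=j_0$ is at least $\delta(u)-2t_{j_0}$. Therefore $e_{\overline\gamma}(u)\le2t_{j(u)}$.

Given $s\in(0,1)$, choose $j$ with $2^{1-j}\le s<2^{2-j}$. Then $e_{\overline\gamma}^\downarrow(s)\le2t_j$ and $2^{-j}>s/4$. This gives the bounds on rearrangements in both parts. Lastly, for $y,y'\in G(u)$ with $j(u)$ finite, we have $|\overline\gamma(y)-\overline\gamma(y')|\le\sup_l|\gamma_l(y)-\gamma_l(y')|$. This gives the bound on $p$ in part (i). ∎

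## S3 Proofs of Theorems 3 and 4

### S3.1 Proof of Theorem 3

We place copies of the example of Section 2 at about $\log n$ scales, and use priors with matching moments, as in Lepski *et al.* (1999). Fix an integer $q\ge3$ with $1-2/q>c$, and fix $H\ge1$. It suffices to make the ratio at least $H/12$ for all large $n$, since $H$ can then be sent to infinity slowly.

**The priors.** Let $\nu_0$ be uniform on $[-1,1]$. Let $\psi$ be the polynomial of degree at most $q$ with $\int x^k\psi\,d\nu_0=(2H)^k$ for $0\le k\le q$. Put $\theta=1/\max_{[-1,1]}|\psi|$. The case $k=1$ shows that $\theta\le1/4$. Let $\nu_1$ be $(1-\theta\psi)\nu_0$ plus an atom of mass $\theta$ at $2H$. This is a probability distribution with the same first $q$ moments as $\nu_0$.

**The model.** Set $\rho=H/\theta$, $L=\lfloor\log n/(2\log\rho)\rfloor$ and $\tau=L^{-1/q}$. For $1\le j\le L$, let
$$s_j=\rho^{-2j},\qquad\lambda_j=\tau/\sqrt{ns_j}\le\tau,\qquad z_j=1/(s_j\lambda_j).$$
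Both $\lambda_j$ and $z_j$ grow by the factor $\rho$ from one $j$ to the next.

The states $(j,\pm)$ each have reference probability $s_j$, have $\delta=\pm z_j$, and produce the outcome $(j,\pm)$. The state $(j,0)$ has probability $\lambda_js_j$, has $\delta=0$, and may produce either $(j,+)$ or $(j,-)$. One further state carries the remaining probability. It has $\delta=0$ and its own outcome.

For $I\subset\{1,\dots,L\}$, let $f_I=1\pm H\lambda_j$ on $(j,\pm)$ for $j\in I$, and $f_I=1$ elsewhere. Then $\overline\delta(f_I)=2H|I|$. We take $n$ large enough that $H\tau\le1/2$.

**The neighborhoods.** Let $\Gamma_I$ have radius $\epsilon=2\theta L$ and
$$\phi_I(1+x)=\max_{i\notin I}\,z_i(|x|-\theta\lambda_i)_+\quad\text{for }|x|\le1/2,$$
with $\phi_I=\infty$ otherwise. An empty maximum is zero.

For $j\in I$ and $|x|=H\lambda_j$, the terms with $i>j$ vanish, and those with $i<j$ are at most $\theta/s_j$. So $f_I\in\Gamma_I$. The inequality $(|x|-b)_+\le x^2/(4b)$ gives $\phi_I(1+x)\le nx^2/(4\theta\tau^2)$ for $|x|\leq 1/2$. Hence $\Gamma_I$ has size at least $8\theta^2L^{1-2/q}/n$, which exceeds $(\log n)^c/n$ for large $n$.

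To bound $R_n(\Gamma_I)$, consider the sample average of the function that equals $\pm z_j$ at the outcome $(j,\pm)$ for $j\in I$, and zero otherwise. Every $f\in\Gamma_I$ is at most $3/2$, and the error has three parts.

- The states $(j,0)$ with $j\in I$ contribute at most $3|I|/2$ in expectation.
- The omitted states $(i,\pm)$ with $i\notin I$ contribute a bias of at most $\epsilon+2\theta L$, because $z_i|x|\le\phi_I(1+x)+\theta/s_i$.
- The remaining sampling error is at most $(\mathbb E_f\delta^2/n)^{1/2}\le\sqrt{3L}/\tau=o(L)$.

Thus, for large $n$ and all $I$,
$$R_n(\Gamma_I)\le3|I|/2+5\theta L.\tag{S8}$$

**The two hypotheses.** Under hypothesis $b\in\{0,1\}$, draw $x_1,\dots,x_L$ independently from $\nu_b$. Let $I=\{j:x_j=2H\}$ and $f=f_I$. Units in state $(j,0)$ choose $(j,+)$ independently, with probability $1/2$ if $j\in I$ and $(1+x_j)/2$ otherwise.

In all cases, an observation has label $j$ with probability $(2+\lambda_j)s_j$. Given the labels and the $x_j$, the signs are independent, with mean $x_j\lambda_j/(2+\lambda_j)$ for label $j$.

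Condition on the labels, and let $n_j$ be the number equal to $j$. Expand the density of these $n_j$ signs, relative to fair coins, in the orthonormal basis of products of signs. The coefficients of order $k\le q$ agree under the two hypotheses. Those of order $k>q$ differ by at most $2(H\lambda_j)^k$. Since $\mathbb E\binom{n_j}{k}\le(3ns_j)^k/k!$, the expected total variation distance for label $j$ is at most
$$\Big(\sum_{k>q}(3H^2\tau^2)^k/k!\Big)^{1/2}=O(\tau^{q+1}).$$
Summing over $j$, the two laws of the data are within $O(\tau)=o(1)$ of each other.

The target is zero under hypothesis 0. Under hypothesis 1, it exceeds $H\theta L$ with probability tending to one. So the two average risks of any $T$ sum to at least $(1-o(1))H\theta L$. If $R_n(T,\Gamma_I)\le\Lambda R_n(\Gamma_I)$ for all $I$, then (S8) bounds this sum by $11.5\,\Lambda\theta L$. Hence $\Lambda\ge H/12$ for large $n$. ∎

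### S3.2 Proof of Theorem 4

Define $W(\Gamma)$ as before, with $f$ and $f'$ equivalent when $P_f=P_{f'}$. The midpoint of the identified set is an optimal estimator, so $\inf_Tb(T,\Gamma)=W(\Gamma)/2$. For a function $\gamma$ of $y$, define the residual
$$z_\gamma(u)=\delta(u)-\sum_y\Pi(y\mid u)\gamma(y).$$
A vector $z$ is a residual if and only if $x'z=x'\delta$ for all $x\in\ker\Pi$.

**Upper bound.** Let $t_j=\min_\gamma|z_\gamma|^\downarrow(2^{-j})$. The minimum is attained at some $\gamma_j$, since it is the least value of finitely many linear programs. Let $j(u)$ be the least $j$ such that $|z_{\gamma_l}(u)|\le t_l$ for all $l\ge j$, and put $g(u)=t_{j(u)}$. As in the proof of Lemma S4, $g^\downarrow(s)\le|z_\gamma|^\downarrow(s/4)$ for every $\gamma$.

Let $x$ be a circuit, and let $u_1$ maximize $j(u)$ on its support. On that support, the residual of $\gamma_{j(u_1)}$ is at most $g(u_1)$ in absolute value. Hence
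$$|x'\delta|\le g(u_1)\sum_u|x(u)|\le\kappa\sum_u|x(u)|\,g(u).$$
Every kernel vector is a sum of circuits whose nonzero entries have the same signs as its own (Rockafellar, 1969). So the outer inequality holds on all of $\ker\Pi$. By the Hahn–Banach theorem, some residual satisfies $|z_{\overline\gamma}|\le\kappa g$.

Set $T(P)=\mathbb E_P\overline\gamma+\mathbb E_*z_{\overline\gamma}$. For $f=1+h\in\Gamma$ and any $\gamma$, (S1) gives
$$|T(P_f)-\overline\delta(f)|=|\mathbb E_*[hz_{\overline\gamma}]|\le4\kappa\,[h,z_\gamma].$$
Choose $M$ larger than all densities. The minimax theorem on $\Gamma\times\Gamma$ gives
$$\inf_\gamma\{D_M(z_\gamma)+D_M(-z_\gamma)\}=W(\Gamma).$$
Adding a constant to $\gamma$ gives $z_\gamma$ median zero without changing this sum. Lemma S2 then yields $b(T,\Gamma)\le16\kappa W(\Gamma)$, as required.

**Lower bound.** Take a circuit $x$ and a point $u_0$ with $x(u_0)=1$ and $\sum_u|x(u)|=\kappa$. Let $S$ be the support of $x$ with $u_0$ removed. It is nonempty because the entries of $x$ sum to zero. Let $\delta=\operatorname{sign}x$. Let $\mu$ give probability $\zeta$ to each point outside $S$, and spread the rest uniformly on $S$.

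Let $\mu_1$ be $\mu$ with mass $s$ moved from a point of $S$ to $u_0$, and let $\mu_2=\mu_1-sx$. Then $\mu_2$ agrees with $\mu$ outside $S$. We can therefore fix $s>0$ so small that, for all small $\zeta$, both are probability distributions and their densities lie in
$$\Gamma_1=\{\mathbb E_*|f-1|\le2s\}\qquad\text{and}\qquad\Gamma_2=\{\mathbb E_*(f-1)^2\le1\},$$
respectively. They are observationally equivalent, and their targets differ by $s\kappa$. So $b(T,\Gamma_1)+b(T,\Gamma_2)\ge s\kappa$ for every $T$.

Since $|\delta|\le1$, we have $W(\Gamma_1)\le4s$. By minimality of the support of $x$, the columns of $\Pi$ indexed by $S$ are linearly independent. So some residual $z$, not depending on $\zeta$, vanishes on $S$. Then $W(\Gamma_2)\le2(\mathbb E_*z^2)^{1/2}$, which tends to zero with $\zeta$. Any admissible $\Lambda$ therefore satisfies $s\kappa\le2s\Lambda$. ∎

## References

Andrews, I., R. Li, and Y. Shang (2026): "Misspecification-Averse Estimation," arXiv:2604.23176.

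Armstrong, T., P. Kline, and L. Sun (2025): "Adapting to Misspecification," *Econometrica*.

Bonhomme, S., and M. Weidner (2022a): "Posterior Average Effects," *Journal of Business & Economic Statistics*; arXiv:1906.06360.

Bonhomme, S., and M. Weidner (2022b): "Minimizing Sensitivity to Model Misspecification," *Quantitative Economics*.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*, Oxford University Press.

Cai, T., and M. Low (2005): "On Adaptive Estimation of Linear Functionals," *Annals of Statistics*.

Chakrabarty, D., and C. Swamy (2019): "Approximation Algorithms for Minimum Norm and Ordered Optimization Problems," *STOC*; arXiv:1811.05022.

Christensen, T., and B. Connault (2023): "Counterfactual Sensitivity and Robustness," *Econometrica*.

Donoho, D., and R. Liu (1991): "Geometrizing Rates of Convergence, II and III," *Annals of Statistics*.

Ekbatani, F., B. Natura, and L. Végh (2022): "Circuit Imbalance Measures and Linear Programming," *Surveys in Combinatorics*; arXiv:2108.03616.

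Epstein, L., H. Kaido, and K. Seo (2016): "Robust Confidence Regions for Incomplete Models," *Econometrica*.

Fan, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*.

Fujishige, S. (1980): "Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector," *Mathematics of Operations Research*.

Huber, P., and V. Strassen (1973): "Minimax Tests and the Neyman–Pearson Lemma for Capacities," *Annals of Statistics*.

Juditsky, A., and A. Nemirovski (2009): "Nonparametric Estimation by Convex Programming," *Annals of Statistics*.

Juditsky, A., and A. Nemirovski (2020): "Near-Optimal Recovery of Linear and N-Convex Functions on Unions of Convex Sets," *Information and Inference*; arXiv:1804.00355.

Kaido, H., and Y. Zhang (2019): "Robust Likelihood Ratio Tests for Incomplete Economic Models," arXiv:1910.04610.

Lepski, O. (1990): "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*.

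Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On Estimation of the $L_r$ Norm of a Regression Function," *Probability Theory and Related Fields*.

Rockafellar, R. T. (1969): "The Elementary Vectors of a Subspace of $\mathbb R^N$," in *Combinatorial Mathematics and Its Applications*.

Schoot Uiterkamp, M. (2022): "A Characterization of Simultaneous Optimization, Majorization, and (Bi)submodular Polyhedra," arXiv:2201.06596.
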